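# A SHORT OPTIMALITY PROOF FOR AN ALTERNATING MINIMIZATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the alternating minimization method of Shen and Liu for low-rank matrix recovery. Their main result says that an accumulation point is a local minimizer if its relative singular value gap exceeds a restricted isometry constant. The existing proof is a second-order perturbation analysis of the matrix factors. We replace it with one application of the Eckart–Young theorem to a rescaled matrix. The shorter argument proves more: the point is a global minimizer, and the whole sequence of matrix iterates converges. We use the squared form of the isometry constant, as the original proof does. Examples show that the threshold is then sharp, and that the statement fails for the unsquared constant printed in the original definition.

**1. Introduction.** We consider the recovery of a low-rank matrix from linear measurements through the model

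$$\min_{W\in\mathbb R^{m\times n},\,X\in\mathbb R^{m\times p},\,Y\in\mathbb R^{n\times p}} f(W,X,Y):=\|W-XY^\top\|^2,\quad\text{s.t. } \mathcal A(W)=b. \tag{1.1}$$

Here $1\le p<\min\{m,n\}$, the map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ is linear with $\mathcal A\mathcal A^\top=I$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. Matrix completion is the case in which $\mathcal A$ samples entries.

Nuclear norm minimization solves such recovery problems under suitable assumptions [2, 10], but its usual solvers compute many singular value decompositions (SVD). Shen and Liu [11] instead minimize (1.1) alternately in $W$ and $(X,Y)$, obtaining the factors from the symmetric low-rank product (SLRP) problem of [8]. Their analysis treats boundedness, stationarity and finally local optimality [11, Lemmas 2.4, 2.5, 2.7]. For this last and main result they perturb both factors, rebalance the perturbations, and estimate the quadratic terms up to a remainder [11, Lemma 2.6]. We know of no other published proof of it.

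There is, however, closely related work on rank-constrained optimization. Olsson, Carlsson and Bylow [9] prove uniqueness of low-rank stationary points of a relaxation when the relative gap exceeds twice the isometry constant. Carlsson, Gerosa and Olsson [3] obtain global optimality conditions along the same lines. Both papers rely on subdifferential estimates for convex envelopes. Barber and Ha [1] compute the local concavity coefficient of the rank constraint, and the inequality in our Lemma 2.5 is theirs. Ha, Liu and Barber [6] characterize and compare fixed points of projected gradient descent by the same singular value ratio.

The device by which we prove Lemma 2.5 also has precedents. Extending a normal vector while keeping the nearest point fixed goes back to Federer [5]. Li and Luo [7] deduce global optimality from the fixed-point property at a long step size, for strongly convex objectives. Closest in technique is Zhang [12, Lemma 3.2], who completes a square and applies the Eckart–Young theorem to rescaled orthogonal blocks, in a study of objectives with a low-rank unconstrained minimizer. Neither strong convexity nor exact low-rank data is assumed here.

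Our contributions are as follows:

- We show that this device replaces the entire perturbation analysis of [11]. No tangent spaces, subdifferentials or remainder terms are needed, and the conclusion becomes global.
- We give proofs of a few lines each for boundedness and stationarity.
- We show that the gap condition is sharp, and that two statements of [11] need correction. The isometry constant must be the squared one, and the descent property used there must be assumed when SLRP is solved only to stationarity.

Section 2 recalls the algorithm and contains the complete proof. Section 3 gives the examples, on which the proof does not depend. Section 4 concludes.

**2. New proof.** Write $\mathcal C=\{W:\mathcal A(W)=b\}$ and $\mathbf P=\mathcal A^\top\mathcal A$. Then $\mathbf P$ is the orthogonal projector onto $(\ker\mathcal A)^\perp$, and $\|\mathbf PZ\|=\|\mathcal A(Z)\|\le\|Z\|$.

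DEFINITION 2.1. *The restricted isometry constant $\delta_r$ is the least number such that*

$$\|\mathcal A(Z)\|^2\ge(1-\delta_r)\|Z\|^2\quad\text{whenever }\operatorname{rank}(Z)\le r. \tag{2.1}$$

Equivalently, $\|(I-\mathbf P)Z\|^2\le\delta_r\|Z\|^2$. This is exactly the inequality invoked in the last step of the proof of [11, Lemma 2.7]. Definition 2.1 of [11] omits the squares, and so defines a different constant $\bar\delta_r$, with $1-\delta_r=(1-\bar\delta_r)^2$. The assumptions $\delta_r<1$ and $\bar\delta_r<1$ are equivalent, but the optimality statement is false with $\bar\delta_{2p}$ in place of $\delta_{2p}$ (Example 3.1).

The only result we quote is the classical theorem on which the algorithm itself is built. By a *best approximation* of a matrix $M$ we mean a minimizer of $\|M-Z\|$ subject to $\operatorname{rank}(Z)\le p$.

ECKART–YOUNG THEOREM [4]. *The best approximations of $M$ are precisely the matrices $\sum_{i\le p}\sigma_iu_iv_i^\top$, where $M=\sum_i\sigma_iu_iv_i^\top$ is an SVD with $\sigma_1\ge\sigma_2\ge\cdots$.*

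The method of [11] is the following.

> **Algorithm 1.** Set $Z^0=0$. For $k=1,2,\dots$:
>
> 1. Let $W^k=\mathcal A^\top(b)+(I-\mathbf P)Z^{k-1}$, the point of $\mathcal C$ nearest to $Z^{k-1}$.
> 2. Let $X^k$ be a stationary point (option ST) or a global minimizer (option GM) of the SLRP objective $X\mapsto\|W^k(W^k)^\top-XX^\top\|^2$ on $\mathbb R^{m\times p}$.
> 3. Let $Y^k=(W^k)^\top X^k\big((X^k)^\top X^k\big)^{-1}$ and $Z^k=X^k(Y^k)^\top$.

As in [11], step 3 presupposes that $X^k$ has full column rank. It forms $Z^k$ by projecting the columns of $W^k$ onto the range of $X^k$.

PROPOSITION 2.2. *Every iterate $(W,X,Y,Z)=(W^k,X^k,Y^k,Z^k)$ satisfies*

$$Y^\top Y=I,\qquad X^\top(W-Z)=0,\qquad (W-Z)Y=0. \tag{2.2}$$

*Under option GM, $Z$ is a best approximation of $W$.*

*Proof.* Stationarity reads $WW^\top X=X(X^\top X)$, that is, $WY=X$. Hence $Y^\top Y=(X^\top X)^{-1}X^\top WY=I$ and $(W-Z)Y=X-X=0$. Step 3 gives $X^\top Z=X^\top W$.

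The best approximations of $WW^\top$ are the matrices $\sum_{i\le p}\sigma_i^2u_iu_i^\top$, where $W=\sum_i\sigma_iu_iv_i^\top$ is an ordered SVD. They are positive semidefinite, so under option GM the matrix $XX^\top$ is one of them. The range of $X$ is then spanned by $u_1,\dots,u_p$, and $Z=\sum_{i\le p}\sigma_iu_iv_i^\top$. □

LEMMA 2.3. *If $\delta_p<1$, then under either option the sequence $\{(W^k,X^k,Y^k)\}$ is bounded, and so has an accumulation point.*

*Proof.* By (2.2) and step 3, $\|Y^k\|^2=p$ and $\|X^k\|=\|Z^k\|\le\|W^k\|$. The two terms in step 1 are orthogonal, so

$$\|W^{k+1}\|^2=\|b\|^2+\|(I-\mathbf P)Z^k\|^2\le\|b\|^2+\delta_p\|W^k\|^2.$$

Since $\|W^1\|=\|b\|$, induction gives $\|W^k\|^2\le\|b\|^2/(1-\delta_p)$. □

For a point $(\hat W,\hat X,\hat Y)$, put $\hat Z=\hat X\hat Y^\top$ and $R=\hat W-\hat Z$. The first-order optimality conditions of (1.1) are

$$\mathcal A(\hat W)=b,\qquad \mathbf PR=R,\qquad \hat X^\top R=0,\qquad R\hat Y=0. \tag{2.3}$$

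The second condition says that $R=\mathcal A^\top(\lambda)$ for some multiplier $\lambda$. To obtain (2.3) we need the factor update not to increase the objective:

$$\|W^{k+1}-Z^{k+1}\|\le\|W^{k+1}-Z^k\|\quad\text{for all }k. \tag{2.4}$$

Under option GM this is automatic, by Proposition 2.2. Under option ST it is used without proof when passing to the limit in [11, (2.20)], and it cannot simply be dropped (Example 3.3).

LEMMA 2.4. *If (2.4) holds, then every accumulation point $(\hat W,\hat X,\hat Y)$ satisfies (2.3), and $\|W^k-Z^k\|\to\|R\|$ along the whole sequence.*

*Proof.* By (2.4) and step 1,

$$\|W^{k+1}-Z^{k+1}\|\le\|W-Z^k\|\quad\text{for all }W\in\mathcal C. \tag{2.5}$$

Taking $W=W^k$ shows that $\|W^k-Z^k\|$ is nonincreasing, so it converges to its subsequential limit $\|R\|$. Passing to the limit in (2.5) along the convergent subsequence gives $\|\hat W-\hat Z\|\le\|W-\hat Z\|$ for all $W\in\mathcal C$. Since $\hat W\in\mathcal C$, it is the point of $\mathcal C$ nearest to $\hat Z$. Thus $R\perp\ker\mathcal A$, that is, $\mathbf PR=R$. The last two conditions in (2.3) are limits of (2.2). □

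The next lemma takes the place of the perturbation analysis. The idea is to shrink the leading $p$ singular values until the gap closes.

LEMMA 2.5. *Let $\hat Z$ be a best approximation of $\hat W$, where $\sigma_p(\hat W)>0$. Put $R=\hat W-\hat Z$ and $\rho=\sigma_{p+1}(\hat W)/\sigma_p(\hat W)$. Then*

$$2\langle R,Z-\hat Z\rangle\le\rho\,\|Z-\hat Z\|^2\quad\text{whenever }\operatorname{rank}(Z)\le p. \tag{2.6}$$

*Proof.* If $\rho=0$, then $R=0$. Otherwise, take an SVD of $\hat W$ whose first $p$ terms sum to $\hat Z$, and multiply those terms by $\rho$. The result is an SVD of $\rho\hat Z+R$, still ordered because $\rho\sigma_p(\hat W)=\sigma_{p+1}(\hat W)$. So $\rho\hat Z$ is a best approximation of $\rho\hat Z+R$. Comparing it with $\rho Z$ gives

$$\|R\|^2\le\|R-\rho(Z-\hat Z)\|^2.$$

Expand the square and divide by $\rho$. □

We can now prove the main result.

THEOREM 2.6. *Let $(\hat W,\hat X,\hat Y)$ be an accumulation point of Algorithm 1 with option GM. Suppose that $\sigma_p(\hat W)>0$ and that $\rho=\sigma_{p+1}(\hat W)/\sigma_p(\hat W)$ satisfies*

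$$1-\rho>\delta_{2p}. \tag{2.7}$$

*Then every feasible point $(W,X,Y)$ of (1.1) satisfies*

$$f(W,X,Y)\ge f(\hat W,\hat X,\hat Y)+(1-\rho-\delta_{2p})\,\|XY^\top-\hat Z\|^2. \tag{2.8}$$

*In particular, $(\hat W,\hat X,\hat Y)$ is a global, and hence a local, minimizer of (1.1). Moreover, $(W^k,Z^k)\to(\hat W,\hat Z)$.*

*Proof.* By Proposition 2.2, $\|W^k-Z^k\|\le\|W^k-Z\|$ for every $Z$ of rank at most $p$. In the limit, $\hat Z$ is a best approximation of $\hat W$, so Lemma 2.5 applies.

Let $\Delta=XY^\top-\hat Z$, which has rank at most $2p$. We have $\mathbf PW=\mathbf P\hat W$ by feasibility and $\mathbf PR=R$ by Lemma 2.4, so $\mathbf P(W-XY^\top)=R-\mathbf P\Delta$. Using (2.6) and (2.1),

$$
\begin{aligned}
\|W-XY^\top\|^2&\ge\|R-\mathbf P\Delta\|^2\\
&=\|R\|^2-2\langle R,\Delta\rangle+\|\mathbf P\Delta\|^2\\
&\ge\|R\|^2+(1-\rho-\delta_{2p})\|\Delta\|^2.
\end{aligned}
$$

This is (2.8).

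Now apply (2.8) to the iterates. Since $\|W^k-Z^k\|\to\|R\|$, we get $Z^k\to\hat Z$. Projecting onto $\mathcal C$ gives $W^{k+1}\to\hat W$. □

The factors themselves need not converge, since step 2 determines $X^k$ only up to an orthogonal transformation. Also, both here and in [11], the isometry hypothesis concerns general measurement maps. It fails for entry sampling, where an unobserved entry gives a rank-one matrix in $\ker\mathcal A$.

**3. Examples.** We test the hypotheses on three problems that can be computed by hand.

**3.1. Setup.** Throughout, $p=1$ and $E_{ij}=e_ie_j^\top$. Given matrices $M$ and $N\ne0$ with $\langle M,N\rangle=0$, let $\mathcal A$ list the inner products with an orthonormal basis of $N^\perp$, and let $b=\mathcal A(M)$. Then $\mathcal C=M+\mathbb RN$, $W^1=M$, and

$$W^{k+1}=M+\frac{\langle N,Z^k\rangle}{\|N\|^2}N,\qquad \delta_r=\max_{\substack{Z\neq0\\ \operatorname{rank}(Z)\le r}}\frac{\langle N,Z\rangle^2}{\|N\|^2\|Z\|^2}=\frac{\sum_{i\le r}\sigma_i(N)^2}{\|N\|^2}.$$

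The last equality follows from the Eckart–Young theorem, because $\min_t\|N-tZ\|^2=\|N\|^2-\langle N,Z\rangle^2/\|Z\|^2$.

**3.2. Results.**

EXAMPLE 3.1 (the squares in (2.1) are necessary). Take

$$M=\begin{pmatrix}9&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad N=\begin{pmatrix}0&3&3\\3&0&1\\3&1&0\end{pmatrix}.$$

The data are exact, since $M+N$ has rank one. The eigenvalues of $N$ are $-1$ and $(1\pm\sqrt{73})/2$, so $1-\delta_2=1/38$. As $E_{11}\perp N$, option GM admits the constant sequence $(M,9e_1,e_1)$. Here $\rho=1/9<1/\sqrt{38}=1-\bar\delta_2$, so (2.7) holds with the unsquared constant. Yet, with $u_s=(3,s,s)^\top$,

$$f(M+sN,\,3u_s,\,u_s/3)=2-2s^2-4s^3+4s^4.$$

This feasible curve passes through the limit point at $s=0$, so that point is not a local minimizer.

EXAMPLE 3.2 (the constants are sharp). Fix any $\delta,\rho\in(0,1)$. Choose $m=n\ge3$ and $\varepsilon\in(0,1]$ with $2+(n-2)\varepsilon^2=2/\delta$, and take

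$$M=E_{11}+\rho E_{22},\qquad N=E_{12}+E_{21}+\varepsilon\sum_{i\ge3}E_{ii}.$$

Then $\delta_2=\delta$, and option GM admits the constant sequence $(M,e_1,e_1)$. With $x_s=e_1+se_2$,

$$f(M+\delta sN,\,x_s,\,x_s)=\rho^2+2(1-\rho-\delta)s^2+s^4,\qquad\|x_sx_s^\top-E_{11}\|^2=2s^2+s^4.$$

Letting $s\to0$ shows that the coefficient in (2.8) cannot be increased. If $1-\rho<\delta$, even local optimality fails.

EXAMPLE 3.3 (option ST needs a descent condition). Take $M=I_2$ and $N=\operatorname{diag}(1,-1)$, so that $\delta_1=1/2$. Write $W^k=M+s_kN$, with $s_1=0$. Choose the SLRP stationary points $X^k=(1+s_k)e_1$ for odd $k$ and $X^k=(1-s_k)e_2$ for even $k$. Then $s_{k+1}=(s_k+1)/2$ for odd $k$ and $s_{k+1}=(s_k-1)/2$ for even $k$. Hence $|s_k|<1$ for all $k$, and $s_k\to-1/3$ along odd $k$. The limiting residual $R=\operatorname{diag}(0,4/3)$ is not orthogonal to $N$, so (2.3) fails.

**4. Conclusion.** The optimality theorem of Shen and Liu follows from two facts about an accumulation point. Its residual is orthogonal to the affine constraint, and its low-rank part remains a best approximation when the leading singular values are shrunk until the gap closes. Neither fact is local, so the argument gives global optimality and convergence of the matrix iterates under the gap condition used in the original proof. That threshold is sharp. Like the analysis in [11], ours treats the basic iteration, and we have not considered the relaxed variant proposed there.
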